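# Minimax Recovery of Sign-Stable Conditional Graphical Models With Covariate-Dependent Covariance

Claude

*Autonomous unpublished manuscript*

The conditional Gaussian graphical model of Li, Chun, and Zhao requires the conditional covariance of the responses to be constant. We determine the cost of removing this requirement. Let the precision matrix of $p$ responses depend on a predictor in $[0,1]^q$, with bounded spectrum and a graph of fixed maximum degree $d\ge2$. Suppose that each edge keeps its sign and has average strength at least $\tau$, that $\tau$ is small with $\log p\le 1/\tau$, and that the conditional mean is known to within $\tau^{2/3}$. If the precision matrix is Hölder continuous with exponent $\beta\le1$, the minimax sample size for recovering the graph, in the worst case over designs, is of order
$$\tau^{-2}\min\{q/\beta,\ \log(1/\tau)\}^{(d-1)/2}\log p .$$
With no continuity at all, the minimum is replaced by $\log(1/\tau)$. For fixed $p$ and $q$, the root-$n$ rate survives if and only if the modulus of continuity is Hölder of some positive order, however small. If weak or sign-changing edges may be present but need not be found, $d-1$ is replaced by $\min(p-2,2d-1)$.

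KEY WORDS: Conditional Gaussian graphical model; Gaussian mixture; Heteroscedasticity; Laguerre polynomial; Minimax lower bound; Modulus of continuity; Sparsistency.

## 1. INTRODUCTION

Conditional graphical models describe the dependence that remains among responses once external predictors are accounted for. They are widely used in genetical genomics, where the responses are expression levels and the predictors are markers. See Yin and Li (2011), Li, Chun, and Zhao (2012), and Chen et al. (2016).

Let $\mathbf Y=(Y^1,\dots,Y^p)^{\mathsf T}$ be the response and $\mathbf X\in\mathbb R^q$ the predictor. The model of Li et al. (2012, Definition 1) has two parts. The first is that, for a graph with vertex set $\Gamma=\{1,\dots,p\}$ and edge set $E$,
$$Y^i\perp\!\!\!\perp Y^j\mid\{Y^{-(i,j)},\mathbf X\}\quad\text{for }(i,j)\notin E. \tag{1}$$
The second is that $\mathbf Y\mid\mathbf X$ is normal with a covariance free of $\mathbf X$. Under both parts, with a polynomial mean, they obtain consistent graph selection and root-$n$ convergence. Only the first part defines the graph. We ask how far the second can be relaxed.

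The question arises when a marker changes the strength of an interaction without rewiring the network. Consider three genes with
$$Y^1=a(X)Y^3+e_1,\qquad Y^2=a(X)Y^3+e_2,$$
where $X$ is uniform on $[0,1]$, $a(x)=(1+x)/4$, and $Y^3,e_1,e_2$ are independent standard normal variables, independent of $X$. Relation (1) holds for the path $1\leftrightarrow3\leftrightarrow2$. The residual covariance of Li et al. converges to $\mathbb E\,\mathrm{var}(\mathbf Y\mid X)$. The inverse of this matrix has $(1,2)$ entry $-\gamma/(1+2\gamma)$, where $\gamma=\mathrm{var}\{a(X)\}>0$. Any estimator consistent for that inverse therefore reports a false edge.

We show that the graph can still be recovered, and we find the price. We assume a bounded spectrum, a fixed maximum degree $d\ge2$, a mean known to within $\tau^{2/3}$, and edges that keep their sign and have average strength at least $\tau$. For small $\tau$ with $\log p\le1/\tau$, the minimax sample sizes over all designs on $[0,1]^q$ are as follows.

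| Conditional precision matrix | Order of the minimax sample size |
|---|---|
| Constant | $\tau^{-2}\log p$ |
| Hölder with exponent $\beta\in(0,1]$ | $\tau^{-2}\min\{q/\beta,\log(1/\tau)\}^{(d-1)/2}\log p$ |
| Merely measurable | $\tau^{-2}\{\log(1/\tau)\}^{(d-1)/2}\log p$ |

The constants depend only on $d$ and the spectral bound. Thus the number of predictors enters polynomially, and no lower bound on $\beta$ is needed for the root-$n$ rate. By contrast, root-$n$ estimation of a constant variance in the presence of a Hölder *mean* requires $\beta\ge q/4$ (Shen et al. 2020).

The first row of the table is known (Wang, Wainwright, and Ramchandran 2010; Misra, Vuffray, and Lokhov 2020). For varying covariances, the closest earlier results are these. Wang and Kolar (2014) recover a common support by kernel smoothing, under differentiability assumptions and at nonparametric rates. Zhang and Li (2023) assume linear dependence on the predictors. Tran, Abramenko, and Jung (2020) require the covariance to be constant on blocks of more than $3d$ observations. These three approaches do not impose our sign condition. Zhang, Zheng, and Honorio (2021) pool heterogeneous samples, and so work with an averaged covariance. Without Gaussian structure, conditional independence cannot be tested uniformly (Shah and Peters 2020), and smoothness yields nonparametric rates (Neykov, Balakrishnan, and Wasserman 2021). We know of no earlier upper or lower bound of the orders in the last two rows.

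Our estimator evaluates $\mathbb E(Y^iY^j\mid\cdot)$ at the point where the other relevant responses are zero. At that point the varying regression coefficients drop out. We use a Gaussian-based kernel of high order (Wand and Schucany 1990), scaled by a crude local covariance estimate. The resulting moment is insensitive to the nuisance to high order, in the spirit of Waterman and Lindsay (1996) and Mackey, Syrgkanis, and Zadik (2018). The comparison of rival neighborhoods follows Misra et al. (2020).

For the lower bound we construct two Gaussian mixtures, with and without a given edge, that are unusually close. Drawing nuisance values independently on small cells is a standard device, used for example by Shen et al. (2020). Orthogonal polynomials produce logarithmic factors in a related way for location mixtures (Kim and Guntuboyina 2022).

Section 2 defines the model. Sections 3 and 4 construct the estimator and prove the upper bound, and Sections 5 and 6 prove the lower bound. Section 7 derives the rates, and Section 8 discusses implementation and scope.

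## 2. CONDITIONAL GRAPHICAL MODELS WITH VARYING COVARIANCE

Fix integers $d\ge2$, $p\ge d+1$, and $q\ge1$, and numbers $M>1$ and $\tau\in(0,1)$. A *modulus* is a nondecreasing function $\omega:(0,1]\to[0,\infty]$ with $\omega(h)\le2\omega(h/2)$. We write $\|\cdot\|$ for the Euclidean and operator norms.

**Definition 1.** A model consists of a law for $\mathbf X$ on a Borel set $\Omega_X\subseteq[0,1]^q$ and measurable functions $f$ and $\Theta=\{\theta_{ij}\}$, with
$$\mathbf Y\mid\mathbf X=x\ \sim\ N\{f(x),\Sigma(x)\},\qquad \Sigma(x)=\Theta(x)^{-1}.$$
For all $x\ne x'$ in $\Omega_X$ we require that

1. the eigenvalues of $\Theta(x)$ lie in $[1/M,M]$;
2. $\|\Theta(x)-\Theta(x')\|\le\omega(\|x-x'\|_\infty)$;
3. the graph with edge set $E=\{(i,j):i\ne j,\ \theta_{ij}\not\equiv0\}$ has maximum degree at most $d$;
4. $\|f(x)\|_\infty\le\tau^{2/3}$.

The choice $\omega\equiv0$ gives a constant covariance, and $\omega\equiv\infty$ imposes no continuity.

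Condition 4 says that the mean has been approximately removed. For instance, Li et al. (2012, Theorem 6) assume a polynomial mean with fixed $q$ and nonsingular design moments. Least squares on an independent sample of size $n$ then has conditionally normal coefficient errors of variance $O(1/n)$. Its uniform error is therefore $O_P\{(\log p/n)^{1/2}\}$, which is $O_P(\tau)$ at the sample sizes below.

An edge is *$\tau$-stable* if $\theta_{ij}$ does not take both signs on $\Omega_X$ and $\mathbb E|\theta_{ij}(\mathbf X)|\ge\tau$. Let $E_\tau$ be the set of such edges. We consider two problems, each with its own exponent $m$.

- **Problem I.** The model satisfies $E=E_\tau$, and an estimator succeeds if $\hat E=E$. Here $m=d-1$.
- **Problem II.** The model is unrestricted, and an estimator succeeds if $E_\tau\subseteq\hat E\subseteq E$. Here $m=\min(p-2,2d-1)$.

In either problem, $n^*$ is the least number of independent observations from which some estimator succeeds with probability at least $0.9$ under every admissible model. Put $L=\log(1/\tau)$ and
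$$\kappa(h)=1+\frac{L}{1+\log_+\{1/\omega(h)\}}, \tag{2}$$
where $\log_+=\max(\log,0)$.

Throughout, $c$, $C$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $d$ and $M$, unless stated otherwise. "Small $\tau$" means $\tau\le\tau_0(d,M)$. We write $N(i)$ for the set of neighbors of $i$.

## 3. A LAGUERRE ESTIMATOR OF THE PARTIAL COVARIANCE

We first collect some standard facts about Laguerre polynomials (Szegő 1975, Section 5.1). For an integer $k\ge1$, write $\mathcal L_K=\mathcal L_K^{(k/2)}=\sum_{l\le K}\mathcal L_l^{(k/2-1)}$. Let $V$ have the gamma distribution with shape $k/2$ and unit scale. Then
$$\sum_{l\ge0}z^l\mathcal L_l^{(k/2-1)}(u)=(1-z)^{-k/2}e^{-uz/(1-z)}, \tag{3}$$
$$\mathbb E\,\mathcal L_K(V)^2=\mathcal L_K(0)=\binom{K+k/2}{K}\asymp(K+1)^{k/2}\qquad(k\le 2d), \tag{4}$$
$$\frac{\mathcal L_K(u)}{\mathcal L_K(0)}=\sum_{j=0}^K\binom Kj\frac{(-u)^j}{(k/2+1)\cdots(k/2+j)}. \tag{5}$$
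Define the kernel
$$H_K(w)=2^{k/2}\mathcal L_K(\|w\|^2)e^{-\|w\|^2/2},\qquad w\in\mathbb R^k,$$
with $H_K=1$ when $k=0$. Let $\rho_0=(2M^2-1)/(2M^2+1)$.

**Lemma 1.** Let $1\le k\le2d$. Then $\int H_K^2\le C(K+1)^{k/2}$. Suppose further that $W\sim N\{0,(I+B)^{-1}\}$, that the eigenvalues of $I+B$ lie in $[1/(2M^2),2M^2]$, and that $\rho\in(0,\rho_0]$ satisfies $\rho\ge\min(\rho_0,\|B\|)$. Then
$$\big|\mathbb EH_K(W)-\det(I+B)^{1/2}\big|+\big\|\mathbb E\{WW^{\mathsf T}H_K(W)\}\big\|\le C\rho^{K/2}.$$

Thus $H_K$ acts like a point mass at zero. Its accuracy improves when the covariance of $W$ is close to the identity.

*Proof.* The first claim is Equation (4) in polar coordinates. By Equation (3), $H_K(w)$ is the sum of the Taylor coefficients of orders $0,\dots,K$, at $z=0$, of
$$h_z(w)=2^{k/2}(1-z)^{-k/2}\exp\{-\|w\|^2/2-z\|w\|^2/(1-z)\}.$$
For $|z|\le1/4$ we have $|h_z(w)|\le Ce^{-\|w\|^2/6}$, so expectation and Taylor expansion commute. Gaussian integration gives
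$$A_0(z):=\mathbb Eh_z(W)=\det(I+B)^{1/2}\det\{I+(1-z)B/2\}^{-1/2},$$
$$A_2(z):=\mathbb E\{WW^{\mathsf T}h_z(W)\}=A_0(z)(1-z)\{2I+(1-z)B\}^{-1}.$$
For an eigenvalue $b$ of $B$, we have $2+(1-z)b=(2+b)\{1-zb/(2+b)\}$ and $|b|/(2+b)\le\rho$. Hence $A_0$ and $A_2$ are analytic on $|z|<1/\rho$, and they are bounded by $C\rho^{-1/2}$ on the circle $|z|=\rho^{-1/2}$.

By Cauchy's estimate, the norms of their coefficients beyond order $K$ sum to at most $C\rho^{K/2}$. The full sums are $A_0(1)=\det(I+B)^{1/2}$ and $A_2(1)=0$. ■

Let $i\ne j$, and let $F$ and $D$ be disjoint subsets of $\Gamma\setminus\{i,j\}$ with $|F|\le m$ and $|F|+|D|\le2d$. We condition accurately on the responses in $F$ and only roughly on those in $D$. Set
$$C_1=(2M^2)^d,\qquad c_1=1/(C_1M^2),\qquad t=(4dC_1M^{3/2}/c_1)^2 .$$
Let $\Theta^D(x)$ be $\Theta(x)$ with $t$ added to the diagonal entries indexed by $D$. Under $N\{0,\Theta^D(x)^{-1}\}$, let $\sigma^D_{kl\cdot F}(x)$ be the covariance of coordinates $k$ and $l$ given the coordinates in $F$. By the Woodbury identity, the coordinates in $F$ have covariance $\Lambda\{\Sigma(x)\}$ under this law, where
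$$\Lambda(S)=S_{FF}-S_{FD}(S_{DD}+t^{-1}I)^{-1}S_{DF}.$$

For a sufficiently large constant $C_0$, choose
$$\rho=\min\big[\rho_0,\ C_0\{\omega(\tau^{1/(2q)})+\tau^{1/8}\}\big],\qquad K=\lceil4L/\log(1/\rho)\rceil .$$
Then $\rho^{K/2}\le\tau^2$. Also $\log(1/\rho)\ge c\,[1+\min\{L,\log_+(1/\omega(\tau^{1/(2q)}))\}]$, so that
$$K+1\le C\kappa(\tau^{1/(2q)})\le CL. \tag{6}$$

The estimator uses two independent samples of size $n$ and an error level $\alpha\in(0,1/2)$.

1. Partition $[0,1]^q$ into $g^q$ congruent cells, where $g=\lfloor\tau^{-1/(2q)}\rfloor$. Retain the cells that contain at least $n\tau^{3/2}/(4M)$ predictors from the first sample, and let $G$ be their union.
2. For $x\in G$, let $\hat\Sigma(x)$ be the first-sample average of $\mathbf Y\mathbf Y^{\mathsf T}$ over the cell of $x$. Put $\hat\Lambda(x)=\Lambda\{\hat\Sigma(x)\}$ and
$$\zeta(x,y)=1_G(x)\,y_iy_j\,t^{|D|/2}e^{-t\|y_D\|^2/2}\,H_K\{\hat\Lambda(x)^{-1/2}y_F\}.$$
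Set $\zeta=0$ if $\hat\Lambda(x)$ is singular.
3. Let $\hat\psi(i,j,F,D)$ be the median of the means of $\zeta$ over $\lceil C\log(p/\alpha)\rceil$ equal groups of the second sample.

**Lemma 2.** Suppose $\tau$ is small and $n\ge C\tau^{-2}\kappa(\tau^{1/(2q)})^{m/2}\log(p/\alpha)$. With probability at least $1-\alpha$, the following hold, where $\mathbf X$ is a new predictor and the data are held fixed.

1. $\mathbb P(\mathbf X\notin G)\le\tau/(2M)$.
2. For every $(i,j,F,D)$ as above, there is a function $\pi$ with values in $[1/C_1,C_1]$ such that
$$|\hat\psi(i,j,F,D)-\psi|\le c_1\tau/16,\qquad \psi=\mathbb E\{1_G(\mathbf X)\pi(\mathbf X)\sigma^D_{ij\cdot F}(\mathbf X)\}.$$

*Proof.* *First sample.* There are at most $\tau^{-1/2}$ cells. By Chernoff's bound, a cell of probability at least $\tau^{3/2}/(2M)$ is dropped with probability at most $\exp\{-n\tau^{3/2}/(16M)\}$. The other cells have total probability at most $\tau/(2M)$.

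Given the predictors, the products $Y^kY^l$ are subexponential, with means within $\tau^{4/3}$ of the entries of $\Sigma$. Consider an entry of $\hat\Sigma$ in a retained cell. By Bernstein's inequality, it differs from the within-cell average of that entry of $\Sigma$ by more than $\tau^{1/8}$ with probability at most $2\exp(-cn\tau^{7/4})$.

By a union bound, none of these exceptional events occurs, with probability at least $1-\alpha/2$. This gives part 1. Fix such a first sample.

For $x\in G\cap\Omega_X$, the submatrix of $\hat\Sigma(x)$ on $F\cup D$ has spectrum in $[1/(2M),2M]$. It lies within $2d\tau^{1/8}+M^2\omega(1/g)$ of the corresponding submatrix of $\Sigma(x)$, and $\omega(1/g)\le2\omega(\tau^{1/(2q)})$. On such matrices $\Lambda$ is Lipschitz and preserves spectral bounds. Hence
$$B(x)=\hat\Lambda(x)^{1/2}\Lambda\{\Sigma(x)\}^{-1}\hat\Lambda(x)^{1/2}-I$$
satisfies the conditions of Lemma 1 with our $\rho$.

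*Bias when $f=0$.* Multiplying the $N\{0,\Sigma(x)\}$ density by $t^{|D|/2}e^{-t\|y_D\|^2/2}$ gives $\det\{\Sigma_{DD}(x)+t^{-1}I\}^{-1/2}$ times the density of $Z\sim N\{0,\Theta^D(x)^{-1}\}$. Let $W=\hat\Lambda(x)^{-1/2}Z_F$, which has precision matrix $I+B(x)$. Then
$$\mathbb E(Z_iZ_j\mid W)=\sigma^D_{ij\cdot F}(x)+u_i^{\mathsf T}WW^{\mathsf T}u_j,\qquad \|u_i\|,\|u_j\|\le C .$$
Lemma 1 gives $\mathbb E(\zeta\mid\mathbf X=x)=\pi(x)\sigma^D_{ij\cdot F}(x)+O(\tau^2)$, where
$$\pi(x)=\det\{\Sigma_{DD}(x)+t^{-1}I\}^{-1/2}\det\{I+B(x)\}^{1/2}\in[1/C_1,C_1].$$

*Second moment.* Given $\mathbf X=x$, multiply the density of $\mathbf Y^F$ by $\mathbb E\{(Y^iY^j)^2\mid\mathbf Y^F\}$. The product is a Gaussian density times a quartic polynomial, and it is bounded by $C$. Hence, with or without the mean $f$,
$$\mathbb E(\zeta^2\mid\mathbf X=x)\le C\int H_K^2\le C(K+1)^{m/2}.$$

*Effect of the mean.* The function $\zeta(x,\cdot)$ is even and involves at most $2d+2$ coordinates. Let $s\le C\tau^{4/3}$ be the squared Mahalanobis norm of $f(x)$ on those coordinates. By evenness, the likelihood ratio of the shifted law to the centered law may be replaced by its even part. This is $e^{-s/2}\cosh(s^{1/2}U)$, where $U$ is standard normal, and it has mean $1$ and variance $\cosh s-1\le s^2$.

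By the Cauchy–Schwarz inequality and Equation (6), the mean changes $\mathbb E\zeta$ by at most $CL^{m/4}\tau^{4/3}$. The total bias is therefore at most $c_1\tau/32$ for small $\tau$.

*Second sample.* A median of $J$ group means has error at most $C(J\,\mathrm{var}\,\zeta/n)^{1/2}$, except with probability $e^{-J/8}$ (Lugosi and Mendelson 2019, Theorem 2). There are at most $Cp^{2d+2}$ statistics. A union bound and Equation (6) complete the proof. ■

## 4. SPARSISTENCY: THE UPPER BOUND

**Theorem 1.** Let $\tau$ be small and $\alpha\in(0,1/2)$. In each of Problems I and II, there is an estimator that succeeds with probability at least $1-\alpha$, under every admissible model, from
$$C\tau^{-2}\kappa(\tau^{1/(2q)})^{m/2}\log(p/\alpha)$$
observations.

The theorem places no restriction on the design or on the size of $p$.

*Proof.* We work on the event of Lemma 2. Fix $i$, and let $s_k=\mathbb E\{1_G(\mathbf X)|\theta_{ik}(\mathbf X)|\}$. If $(i,k)\in E_\tau$, then $s_k\ge\tau/2$, because $|\theta_{ik}|\le M$.

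Suppose $N(i)\subseteq F\cup D\cup\{j\}$. The conditional covariance given $F$ is the inverse of the block of $\Theta^D$ outside $F$. Therefore
$$\theta_{ii}\,\sigma^D_{ij\cdot F}=-\theta_{ij}\,\sigma^D_{jj\cdot F}-\sum_{k\in D}\theta_{ik}\,\sigma^D_{kj\cdot F}.$$
Here $1/M\le\sigma^D_{jj\cdot F}\le M$, and $\sigma^D_{kk\cdot F}\le1/t$ for $k\in D$. So $|\sigma^D_{kj\cdot F}|\le(M/t)^{1/2}$. Put $s_D=\max_{k\in D}s_k$, with $s_\emptyset=0$. The choice of $t$ yields
$$|\psi|\ge c_1s_j-c_1s_D/4\quad\text{if }(i,j)\in E_\tau,\qquad |\psi|\le c_1s_D/4\quad\text{if }(i,j)\notin E. \tag{7}$$
The first inequality uses the constant sign of $\theta_{ij}$.

*Problem II.* For $i<j$, declare $(i,j)$ an edge if, for every $S\subseteq\Gamma\setminus\{i,j\}$ with $|S|\le d$, there is an $S'\subseteq\Gamma\setminus\{i,j\}$ with $|S'|\le d-1$ such that
$$|\hat\psi(i,j,S\cup S',\emptyset)|>c_1\tau/4 .$$
All these sets satisfy $|S\cup S'|\le m$.

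If $(i,j)\notin E$, take $S=N(i)$. Then $\psi=0$ for every $S'$, and no edge is declared. If $(i,j)\in E_\tau$, take $S'=N(i)\setminus\{j\}$. Then $|\psi|\ge c_1\tau/2$ for every $S$, and the edge is declared.

*Problem I.* Let $S\ne S'$ be subsets of $\Gamma\setminus\{i\}$ of size at most $d$. Put $F=S\cap S'$ and $\Delta=S\triangle S'$, and note that $|F|\le d-1$. Define
$$u(S,S')=\max_{j\in S\setminus S'}|\hat\psi(i,j,F,\Delta\setminus\{j\})|,$$
with $u(S,S')=c_1\tau/8$ if $S\subset S'$. Say that $S$ *beats* $S'$ if $u(S,S')>u(S',S)$. At most one set beats all the others. We show that $S=N(i)$ does.

If $S\subset S'$, every $\psi$ involved is zero by Equation (7). So $u(S',S)\le c_1\tau/16<u(S,S')$.

Otherwise $s^*=\max_{k\in\Delta}s_k\ge\tau/2$, and the maximum is attained in $S\setminus S'$. The estimation errors are at most $c_1s^*/8$. Equation (7) then gives
$$u(S,S')\ge5c_1s^*/8,\qquad u(S',S)\le3c_1s^*/8 .$$
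Hence every neighborhood is recovered. ■

## 5. TWO NEARLY IDENTICAL GAUSSIAN MIXTURES

The polynomial that gave the kernel also gives the least favorable perturbation. In this section $\mathcal L_K=\mathcal L_K^{(m/2)}$ and $P(r)=\mathcal L_K(3r/4)/\mathcal L_K(0)$.

**Lemma 3.** Let $0<\ell\le1/4$ and $K\ge0$. There is an integrable function $\nu$ on $[1,1+\ell]$ with $\int\nu=1$ and $\int|\nu|\le e(4e/\ell)^K$, whose Laplace transform satisfies $|\hat\nu(r)|\le e^{-r}|P(r)|$ for all $r\ge0$.

*Proof.* Let $\varepsilon=\ell/(K+1)$ and $U(r)=(1-e^{-\varepsilon r})/(\varepsilon r)$. This is the Laplace transform of the uniform law on $[0,\varepsilon]$. Also, $rU(r)$ is the transform of a signed measure on $\{0,\varepsilon\}$ of total variation $2/\varepsilon$. So, for $0\le j\le K$, the function $r^jU(r)^{K+1}$ is the transform of a function on $[0,\ell]$ with $L_1$-norm at most $(2/\varepsilon)^j$.

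Define $\nu$ by $\hat\nu(r)=e^{-r}P(r)U(r)^{K+1}$. Then $\hat\nu(0)=1$, and the bound on $\hat\nu$ holds because $0\le U\le1$. By Equation (5), the $j$th coefficient of $P$ is at most $\binom Kj/j!$ in absolute value. Hence
$$\int|\nu|\le\sum_{j=0}^K\binom Kj\Big(\frac2\ell\Big)^j\frac{(K+1)^j}{j!}\le e^{K+1}(1+2/\ell)^K\le e(4e/\ell)^K .\qquad■$$

For densities $p_0$ and $p_1$, write $\mathcal H^2(p_0,p_1)=1-\int(p_0p_1)^{1/2}$.

**Lemma 4.** There is an $\ell_0=\ell_0(d,M)\in(0,1/4]$ with the following property. For small $\tau$, for $\tau^{1/8}\le\ell\le\ell_0$, and for each of the two problems, there are probability measures $\mu_0,\mu_1$ on symmetric matrices of order $m+2$ such that, for $b=0,1$:

1. the matrices in the support of $\mu_b$ have spectrum in $[1/M,M]$, have $\theta_{12}=b\tau$, and lie within $4\ell$ of one another in operator norm;
2. their nonzero off-diagonal entries lie in a fixed graph of maximum degree at most $d$, and in Problem I every off-diagonal entry other than $\theta_{12}=\theta_{21}$ is at least $\tau$;
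3. the mixtures $p_b=\int N(0,\Theta^{-1})\,\mu_b(d\Theta)$ satisfy
$$\mathcal H^2(p_0,p_1)\le C\tau^2\{1+L/\log(1/\ell)\}^{-m/2}.$$

A constant edge of strength $\tau$ gives a squared distance of order $\tau^2$. The lemma says that variation of size $\ell$ in the other entries cancels most of this.

*Proof.* *Construction.* Let $T=\{3,\dots,m+2\}$. Partition it into $S_0$ and $S_1$ with $|S_0|=\min(d,m)$, so that $|S_1|\le d-1$. Write
$$v=y_1^2+y_2^2,\qquad r=\|y_T\|^2/2,\qquad \delta=\tau^{3/8},\qquad K=\big\lfloor L/\{8\log(4e/\ell)\}\big\rfloor .$$
Take $\nu$ from Lemma 3, so that $\int|\nu|\le e\tau^{-1/8}$. For $s\in[1,1+\ell]$, set
$$\Phi(s)=\int_1^s(\nu-1/\ell),\qquad \phi(s)=\frac{m\ell\tau}{4\delta^2}\,\Phi(s).$$
Then $\Phi(1)=\Phi(1+\ell)=0$, and $|\phi|\le C\tau^{1/8}\le1$.

Draw independently $s$ uniform on $[1,1+\ell]$, $k$ uniform on $T$, and a fair sign $\xi$. Draw a sign $\chi$ with conditional mean $\phi(s)$. Under hypothesis $b$, toss a further fair coin to choose a quadratic form $Q$:
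$$Q=\begin{cases}2y_k\{y_1+(-1)^b\chi y_2\}\ \text{ or }\ v-y_k^2,&k\in S_b,\\ v+y_k^2\ \text{ or }\ 0,&k\notin S_b.\end{cases}$$
Define $\Theta$ and $g_b$ by
$$y^{\mathsf T}\Theta y=v+2sr+2\delta\xi Q+2b\tau y_1y_2,\qquad g_b(y)=\mathbb E_b\exp(-y^{\mathsf T}\Theta y/2).$$
Let $\mu_b$ be the law of $\Theta$, reweighted in proportion to $\det(\Theta)^{-1/2}$. Then $p_b=g_b/\int g_b$.

Since $|Q|\le\sqrt2\|y\|^2$, any two matrices in the support of $\mu_b$ differ by at most $\ell+6\delta\le2\ell$. Also $\|\Theta-I\|\le2\ell$. The only possible edges join $\{1,2\}$ to $S_b$, together with $(1,2)$ when $b=1$. This proves parts 1 and 2 in Problem II.

*Cancellation.* The identity $(v+y_k^2)^2-(v-y_k^2)^2=4vy_k^2$ shows that, for $k$ in either part of $T$,
$$\mathbb E_0(Q^2\mid s,k)-\mathbb E_1(Q^2\mid s,k)=4\phi(s)y_1y_2y_k^2 .$$
The average over $k$ is $8\phi(s)y_1y_2r/m$. Averaging over $\xi$ replaces $e^{-\delta\xi Q}$ by $\cosh(\delta Q)$. By Taylor's theorem, for small $\tau$,
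$$\big|\cosh(\delta Q)e^{-b\tau y_1y_2}-1-\delta^2Q^2/2+b\tau y_1y_2\big|\le C(\delta^4+\delta^2\tau+\tau^2)e^{\|y\|^2/8}\le C\tau^{3/2}e^{\|y\|^2/8}.$$
Consequently,
$$g_0-g_1=y_1y_2e^{-v/2}\Big[\frac{4\delta^2}{m}\,r\,\mathbb E\{\phi(s)e^{-sr}\}+\tau\,\mathbb Ee^{-sr}\Big]+R,\qquad |R|\le C\tau^{3/2}e^{-3\|y\|^2/8}.$$
The first term in brackets equals $\tau r\int\Phi(s)e^{-sr}ds$. Integration by parts turns it into $\tau\{\hat\nu(r)-\mathbb Ee^{-sr}\}$. Thus
$$g_0-g_1=\tau y_1y_2e^{-v/2}\hat\nu(r)+R. \tag{8}$$

*Distance.* Because $\cosh\ge1$ and $\ell\le1/4$, we have $g_0\ge e^{-v/2-5r/4}\ge e^{-5\|y\|^2/8}$. By Equation (8) and Lemma 3,
$$\int\frac{(g_0-g_1)^2}{g_0}\le C\tau^2\int_{\mathbb R^m}e^{-3r/4}P(r)^2\,dy_T+C\tau^3\int e^{-\|y\|^2/8}dy .$$
Under the density proportional to $e^{-3r/4}$, the variable $3r/4$ is gamma with shape $m/2$. So the first integral on the right is at most $C(K+1)^{-m/2}$, by Equation (4). Since $K\le L$, we also have $\tau\le C(K+1)^{-m/2}$.

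For nonzero $a,a'\in L_2$, the distance between $a/\|a\|$ and $a'/\|a'\|$ is at most $2\|a-a'\|/\|a\|$. Applying this to $g_0^{1/2}$ and $g_1^{1/2}$ gives
$$\mathcal H^2(p_0,p_1)\le\frac{2}{\int g_0}\int\frac{(g_0-g_1)^2}{g_0}\le C\tau^2(K+1)^{-m/2}.$$
Part 3 follows because $K+1\ge c\{1+L/\log(1/\ell)\}$.

*Problem I.* Here $m=d-1$, and we must also make the auxiliary edges stable. Replace each $\Theta$ by $A^{\mathsf T}\Theta A$, where
$$A=\begin{pmatrix}I_2&\gamma\mathbf 1_2\mathbf 1_m^{\mathsf T}\\0&I_m\end{pmatrix}$$
and $\gamma=\gamma(d,M)>0$ is small. This is a fixed invertible transformation of the data, so part 3 is unaffected.

The upper left $2\times2$ block is unchanged. The entries joining $\{1,2\}$ to $T$ become $\gamma+O(\delta)$, and the off-diagonal entries within $T$ become $2\gamma^2+O(\delta)$. All of them exceed $\tau$ when $\tau$ is small. The graph has $d+1$ vertices, so its degree is at most $d$. Finally, for small $\gamma$ and $\ell_0$, we have $\|A\|^2\le2$ and the spectrum lies in $[1/M,M]$. ■

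## 6. LIMITS OF SPARSISTENCY: THE LOWER BOUND

**Theorem 2.** Let $\tau$ be small and $\log p\le1/\tau$. In each of Problems I and II,
$$n^*\ge c\,\tau^{-2}\kappa(\tau^{9/q})^{m/2}\log p .$$
This holds even if $f=0$ and the law of $\mathbf X$ is known. If $\mathbf X$ is required to be uniform on $[0,1]^q$, the bound holds with $\kappa(\tau^{15})$ in place of $\kappa(\tau^{9/q})$.

*Proof.* Let $h=\tau^{9/q}$ for the first assertion and $h=\tau^{15}$ for the second. Put $\ell=\min\{\ell_0,\omega(h)/8\}$.

If $\ell\ge\tau^{1/8}$, take $\mu_0,\mu_1$ from Lemma 4. Otherwise $\kappa(h)\le C$, and we let $\mu_b$ be the point mass at $I+b\tau(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T})$, where $e_1,e_2$ are coordinate vectors. In both cases,
$$\epsilon:=\mathcal H^2(p_0,p_1)\le C\tau^2\kappa(h)^{-m/2}. \tag{9}$$
The asserted bound is at most $\tau^{-4}$ for small $\tau$. So it suffices to consider a successful estimator that uses $n\le\tau^{-4}$ observations.

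*Grid design.* Let $\mathbf X$ be uniform on $\Omega_X=\{1/g,2/g,\dots,1\}^q$, where $g=\lceil1/h\rceil$. There are at least $\tau^{-9}$ points. Hence the $n$ predictors are distinct except with probability at most $\tau/2$.

Divide the responses into $J=\lfloor p/(m+2)\rfloor\ge1$ blocks of size $m+2$. Let any remaining responses be independent standard normal variables. Draw independent fair bits $b_1,\dots,b_J$. At each grid point, independently, give block $l$ a precision matrix drawn from $\mu_{b_l}$.

The resulting block-diagonal matrices differ by at most $\omega(h)/2\le\omega(1/g)$. So every realization is an admissible model. The first two vertices of block $l$ form a $\tau$-stable edge if $b_l=1$, and are not adjacent if $b_l=0$. A successful estimator therefore recovers all the bits.

Given distinct predictors, the blocks are independent, and block $l$ consists of $n$ independent draws from $p_{b_l}$. The Bayes error for one bit is at least $(1-\epsilon)^{2n}/4$ (Tsybakov 2009, Lemma 2.3). Hence
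$$0.9\le0.05+\exp\{-J(1-\epsilon)^{2n}/4\}.$$
It follows that $(1-\epsilon)^{2n}\le2/(3J)$, and so $n\ge c\epsilon^{-1}\log(3J/2)\ge c\epsilon^{-1}\log p$. Equation (9) proves the first assertion.

*Uniform design.* Divide the cube into $\lceil\tau^{-9}\rceil$ equal slabs according to the first coordinate. Draw one matrix for each slab as above. In a strip of width $h$ at the end of each slab but the last, interpolate linearly to the matrix of the next slab.

Convex combinations preserve the spectrum bounds, the graph constraints, and the stable edges. With $u=\|x-x'\|_\infty$,
$$\|\Theta(x)-\Theta(x')\|\le\tfrac12\,\omega(h)\min(1,u/h)\le\omega(u),$$
where the last step uses the doubling property of $\omega$.

Except with probability at most $\tau/2+2\tau^2$, the predictors lie in distinct slabs and avoid the strips. The preceding argument now applies unchanged. ■

## 7. MINIMAX RATES

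**Corollary 1.** Let $\tau$ be small and $\log p\le1/\tau$. If $\omega(h)=h^\beta$ with $0<\beta\le1$, then
$$n^*\asymp\tau^{-2}\min\{q/\beta,\log(1/\tau)\}^{m/2}\log p .$$
If $\omega\equiv\infty$, then
$$n^*\asymp\tau^{-2}\{\log(1/\tau)\}^{m/2}\log p,$$
and this also holds for the uniform design. The constants depend only on $d$ and $M$.

*Proof.* In the Hölder case, for $a=1/2$ and $a=9$,
$$\kappa(\tau^{a/q})=1+\frac{L}{1+a\beta L/q}\asymp\min(q/\beta,L).$$
In the second case $\kappa\equiv1+L$. Apply Theorems 1 and 2. ■

For fixed $p$ and no continuity, the weakest recoverable edges thus have strength of order $n^{-1/2}(\log n)^{m/4}$.

The two values of $m$ have a simple explanation. In Problem I, the vertices on which two candidate neighborhoods disagree need only rough conditioning, because a stable edge among them reveals itself. In Problem II, a sign-changing edge can hide, and accurate conditioning on both neighborhoods is needed.

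**Corollary 2.** Fix $p$, $q$, $d$, $M$, and $\omega$. In either problem, $n^*=O(\tau^{-2})$ as $\tau\to0$ if and only if there is a $\beta>0$ such that $\omega(h)\le h^\beta$ for all sufficiently small $h$. The same equivalence holds for the uniform design. Here the constant in $O(\cdot)$ may depend on all the fixed quantities.

*Proof.* Under the Hölder condition, $\kappa(\tau^{1/(2q)})\le1+2q/\beta$ for all sufficiently small $\tau$, and Theorem 1 applies.

Conversely, suppose $n^*=O(\tau^{-2})$. Theorem 2 shows that $\kappa(\tau^a)$ is bounded by some $A$, where $a=9/q$ or $a=15$ according to the design. By Equation (2), $\omega(\tau^a)\le e\tau^{1/A}$ for all sufficiently small $\tau$. Take $\beta=1/(2aA)$. ■

Intermediate rates also occur. For $\omega(h)=1/\log(e/h)$ and fixed $p$ and $q$, the two theorems give $n^*\asymp\tau^{-2}(L/\log L)^{m/2}$, with constants that also depend on $p$ and $q$.

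**Example 1.** The sign condition cannot simply be dropped. For $0<\eta<1$ and $\varphi$ uniform on $[0,2\pi]$, let
$$\Theta=I_2+\eta\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.$$
The determinant is constant. If $y$ has polar angle $\vartheta$, then $y^{\mathsf T}\Theta y=\|y\|^2\{1+\eta\cos(\varphi-2\vartheta)\}$. So the mixture of the laws $N(0,\Theta^{-1})$ has density proportional to
$$\int_0^{2\pi}\exp\{-\|y\|^2(1+\eta\cos\varphi)/2\}\,d\varphi .$$
This is also a mixture of normal laws with *diagonal* precision matrices $(1+\eta\cos\varphi)I_2$.

Now draw matrices independently on a grid, as in Theorem 2. The two experiments coincide unless a predictor value is repeated. A grid with a large multiple of $n^2$ points makes repetition unlikely, and under a Hölder modulus it allows $\eta$ of order $n^{-2\beta/q}$. So a sign-changing edge of that average absolute strength can go undetected. This is far above $n^{-1/2}$ when $\beta<q/4$.

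## 8. IMPLEMENTATION AND SCOPE

The estimator requires $d$, $M$, $\tau$, and $\omega$. Taking $\omega\equiv\infty$ is always valid, at the logarithmic cost in Corollary 1. The search involves $O(p^{2d+2})$ statistics, and the constants grow rapidly with $d$. The procedure is meant to establish the attainable rate, and we have not studied its finite-sample behavior.

Three limits of the results should be noted. First, the sharp dependence on $q$ is proved for the worst-case design. For the uniform design, the upper and lower bounds in the Hölder case differ by a factor depending on $q$. Second, Theorems 1 and 2 evaluate $\omega$ at different powers of $\tau$, so they need not match for a highly irregular modulus. Third, Lemma 1 relies on conditional normality.
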